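# On the Complexity of Expressing a Polyhedral Region by Its Essential Halfspaces: A Subquadratic Bound in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mayoraz showed that an iterated difference of polyhedra can be rewritten with its essential halfspaces only. Every polyhedral region can be expressed by its essential halfspaces once unions, intersections and differences are nested freely, and we ask how long the expression must be. Let the dimension $d\ge2$ be fixed, let the boundary of $V\subset\mathbb R^d$ consist of $N$ simplices, and require expressions to be correct almost everywhere. The bounds of Paterson and Yao (1990) are $O(N^2)$ for $d=3$ and $O(N^{d-1})$ beyond. We obtain: (i) expressions of size $O(N^{2-1/d}\log^{5d}N)$ in the essential halfspaces, and of near-linear size if the facets have a bounded number of directions, (ii) expressions of size $O(N^{2-1/(d-1)+\varepsilon})$ if arbitrary halfspaces are allowed, and (iii) regions for which unions and intersections of essential halfspaces, without differences, require size $N^{\Omega(\log d)}$ as $d$ grows. For $d=3$ the exponents in (i) and (ii) are $5/3$ and $3/2+\varepsilon$.

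## 1 Introduction

A multilayer perceptron (MLP) with threshold units that computes a polyhedral region $V$ needs a first-layer unit for every hyperplane carrying a facet of $V$. The corresponding halfspaces are called *essential*. They do not always suffice for a depth-2 MLP. Mayoraz [13] proved that they do suffice for the iterated differences $P_1\backslash(P_2\backslash(\dots P_k)\dots)$ studied in [19], because the $P_i$ can then be rebuilt from essential halfspaces and their complements.

Many regions are not iterated differences. If the operations are nested along a tree instead of a path, however, the essential halfspaces describe every region. Two questions then arise:

- How many occurrences of these halfspaces are needed, compared with the size $N$ of the boundary?
- How does the answer change if other halfspaces are allowed, or if differences are forbidden?

In solid modeling, the first question is that of converting a boundary representation into a formula of constructive solid geometry (CSG). Dobkin, Guibas, Hershberger and Snoeyink [8] showed that one occurrence per face, which is enough for a simple polygon, is not always enough in $\mathbb R^3$. Paterson and Yao [14] obtained size $O(N^2)$ in $\mathbb R^3$, and their method gives $O(N^{d-1})$ in higher dimension. We know of no published improvement, and the survey [9] still quotes the quadratic bound.

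We prove the following bounds. The dimension is fixed, expressions are correct almost everywhere, and logarithmic factors are omitted.

| Expressions | $\mathbb R^3$ | $\mathbb R^d$ | Statement |
|---|---|---|---|
| essential halfspaces | $N^{5/3}$ | $N^{2-1/d}$ | Theorem 7 |
| essential halfspaces, boundedly many facet directions | $N$ | $N$ | Corollary 11 |
| arbitrary halfspaces | $N^{3/2+\varepsilon}$ | $N^{2-1/(d-1)+\varepsilon}$ | Theorem 12 |

Thus the exponent stays below 2 in every dimension. For essential halfspaces this is due to the difference operator: without it, the exponent grows unboundedly with $d$ (Theorem 13). We do not prove that the exponents in the first and third rows are optimal.

Section 2 fixes the terms and reviews earlier work. Section 3 writes a region as a signed sum of few cones bounded by essential hyperplanes. Section 4 turns such sums into short expressions, and Section 5 contains the lower bound.

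## 2 Nested differences of halfspaces

Throughout, $d\ge2$ is fixed and implied constants may depend on it. Identities between sets or functions are meant almost everywhere. The *cells* of a finite arrangement of hyperplanes are the components of its complement. Its *flats* are the nonempty intersections of its hyperplanes, the whole space included.

**Definition 2.1** A *region* $V\subset\mathbb R^d$ is a finite union of full-dimensional closed convex polyhedra. A *boundary description of size $N$* writes $\partial V$ as a union of $N$ convex polyhedra of dimension $d-1$, called *pieces*, such that:

- each piece has at most $d$ facets;
- the relative interiors of the pieces are disjoint;
- each piece has a closed halfspace with which $V$ coincides near almost every point of the piece.

These halfspaces are the *essential* halfspaces. Their set is denoted $\mathcal H_V$.

Simplices qualify as pieces, and unbounded regions are allowed. Note that $N$ counts pieces, so it may exceed $|\mathcal H_V|$. In asymptotic bounds we assume $N\ge2$.

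**Definition 2.2** An *expression* is a formula built with $\cup$, $\cap$ and $\backslash$ from halfspaces and the constants $\emptyset$, $\mathbb R^d$. Its *size* is the number of occurrences of halfspaces. An expression for $V$ is *essential* if all its halfspaces lie in $\mathcal H_V$. It is *monotone* if it does not use $\backslash$.

The complement $\mathbb R^d\backslash H$ of a halfspace thus costs one occurrence. Subexpressions cannot be shared. The symmetric difference $\oplus$ is not one of the operators and has to be expanded.

**Proposition 1**

(a) Every region has a monotone essential expression.

(b) $Z_1\oplus\dots\oplus Z_r$ can be written with fewer than $2r$ occurrences of each $Z_i$.

(c) If $Z_1\supset\dots\supset Z_r$, then $Z_1\oplus\dots\oplus Z_r=Z_1\backslash(Z_2\backslash(\dots Z_r)\dots)$.

**Proof:** (a) Let $C\subset V$ and $C'\not\subset V$ be cells of the essential hyperplanes. A generic segment from $C$ to $C'$ leaves $V$ through some piece, whose halfspace contains $C$ and misses $C'$. Hence $V$ is the union, over the cells $C\subset V$, of the sets $\bigcap\{H\in\mathcal H_V\mid H\supset C\}$. These are the sets $\mathrm{hull}_{\mathcal H_V}(C)$ of [13].

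(b) Apply $Y\oplus Z=(Y\backslash Z)\cup(Z\backslash Y)$ along a balanced binary tree.

(c) Both sides consist of the points lying in an odd number of the $Z_i$. △

The expressions of [14] come from binary space partitions. For orthogonal polyhedra in $\mathbb R^3$ such partitions give size $O(N^{3/2})$ [15]. That approach cannot go further:

- both bounds are tight for binary space partitions [14, 15];
- some polyhedra in $\mathbb R^3$ need $\Omega(N^2)$ convex parts [4]; see also [7] for normal forms.

The earlier result closest to Theorem 12 is that of de Berg [2], who cuts $N$ disjoint triangles into $O(N^{7/4}\operatorname{polylog}N)$ triangles admitting a depth order. A depth order can be read as a sequence of additions and removals of vertical prisms. The walls of these prisms are not essential.

We do not partition $V$ at all. We write it as a symmetric difference of $O(N)$ overlapping cones. Proposition 1(b) then gives size $O(N^2)$, and the main work is to compute this parity more cheaply.

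## 3 The flag operator

Signed decompositions into cones go back to Lawrence [11] and to Varchenko and Gelfand [18]; see [1] for non-convex polyhedra. We need only $O(N)$ cones, all bounded by essential hyperplanes, even at degenerate vertices, so we give a full proof. The leading flags below are those of the classical no-broken-circuit bases, and Lemma 3 is their diagonal property [17].

In this section the ambient affine space has dimension $e\le d$.

**Definition 3.1** A *flag* $\Phi$ is a chain $X_0\subset X_1\subset\dots\subset X_e$ of affine subspaces with $\dim X_i=i$. The *level* of a hyperplane $h$ is the least $i$ with $X_i\not\subset h$. Write $X_0=\{p\}$ and fix vectors $u_i$ parallel to $X_i$ but not to $X_{i-1}$. If $f$ is constant on the cells of some arrangement, put
$$J_\Phi(f)=\sum_{s\in\{-1,1\}^e}s_1\cdots s_e\,f(x_s),\qquad x_s=p+\sum_{i=1}^e s_i\delta^iu_i ,$$
where $\delta>0$ is sufficiently small. For $e=0$ this means $J_\Phi(f)=f(p)$.

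The operator $J_\Phi$ is linear. Hyperplanes $h_1,\dots,h_e$ of levels $1,\dots,e$ determine the flag, since $X_{i-1}=h_i\cap\dots\cap h_e$.

**Lemma 2**

(a) If $f$ is constant on the cells of an arrangement in which one of the levels $1,\dots,e$ does not occur, then $J_\Phi(f)=0$.

(b) $|J_\Phi(1_P)|\le1$ for every full-dimensional convex polyhedron $P$. Equality holds if $P$ is a cone bounded by $e$ hyperplanes of levels $1,\dots,e$.

(c) For $e\ge1$, $J_\Phi(f)=J_{\Phi'}(f')$, where $\Phi'=(X_0,\dots,X_{e-1})$ and $f'$ is the jump of $f$ across $X_{e-1}$ in the direction $u_e$.

**Proof:** All the points $x_s$ lie on one side of a hyperplane of level 0. For a hyperplane of level $i\ge1$, the side of $x_s$ depends only on $s_i$ and changes with it.

If level $i$ is missing, the terms of $J_\Phi$ therefore cancel in pairs. If all the levels $1,\dots,e$ occur among the facets of $P$, at most one $x_s$ lies in $P$, and exactly one does in the case of the cone. For (c), sum over $s_e$ first; $X_{e-1}$ is the only hyperplane of level $e$. △

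The same observation shows that another choice of the $u_i$ can only change the sign of $J_\Phi$.

Now let $\mathcal A$ be a linearly ordered arrangement. Let $\lambda$ be an affine function that is nonconstant on every flat of positive dimension.

**Definition 3.2** A flag $\Phi$ is *leading* if, for $i=1,\dots,e$, some hyperplane of $\mathcal A$ contains $X_{i-1}$ and the first such hyperplane, denoted $h_i(\Phi)$, does not contain $X_i$. Among the $2^e$ cones bounded by $h_1(\Phi),\dots,h_e(\Phi)$, let $C_\Phi$ be the one on which $\lambda$ is bounded below.

The hyperplane $h_i(\Phi)$ has level $i$, so there are finitely many leading flags. The cone $C_\Phi$ exists and is unique because $\lambda$ is nonconstant on each of the $e$ lines carrying the edges.

**Lemma 3** For leading flags $\Phi$ and $\Psi$, the number $J_\Phi(1_{C_\Psi})$ is $\pm1$ if $\Phi=\Psi$ and is 0 otherwise.

**Proof:** The first case is Lemma 2(b). Suppose that $J_\Phi(1_{C_\Psi})\ne0$, with $\Phi=(X_i)$ and $\Psi=(Y_i)$. By Lemma 2(a), the hyperplanes $h_l(\Psi)$ have the $\Phi$-levels $1,\dots,e$ in some order. They all contain $X_0$, so $X_0=Y_0$.

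Assume $X_l=Y_l$ for all $l<i$. Then $h_l(\Psi)=h_l(\Phi)$ for $l\le i$, and these hyperplanes use up the levels $1,\dots,i$. The remaining $h_l(\Psi)$ therefore contain $X_i$. Their intersection is $Y_i$, so $X_i=Y_i$. △

**Lemma 4** Let $f\ne0$ be constant on the cells of $\mathcal A$. If $e\ge1$, assume that $f$ vanishes wherever $\lambda$ is below some constant. Then $J_\Phi(f)\ne0$ for some leading flag $\Phi$.

**Proof:** We use induction on $e$, the case $e=0$ being trivial. For $e\ge1$ the function $f$ is not constant. Let $h$ be the last hyperplane across which it has a nonzero jump $f'$. Then $f$ is constant on the cells of the hyperplanes up to $h$. So $f'$ is constant on the cells cut on $h$ by the earlier hyperplanes.

Order these traces by the first hyperplane producing each. By induction there is a leading flag $\Phi'$ in $h$ with $J_{\Phi'}(f')\ne0$. Append the whole space to get a flag $\Phi$. By Lemma 2(c), $J_\Phi(f)\neq0$.

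For $i<e$, the first hyperplane of $\mathcal A$ containing $X_{i-1}$ precedes $h$ and produces the first trace containing $X_{i-1}$. Hence it does not contain $X_i$. Finally $h_e(\Phi)=h$. So $\Phi$ is leading. △

**Proposition 5** If $V\subset\mathbb R^d$ has a boundary description of size $N$, then
$$1_V=\sum_{i=1}^n\pm1_{C_i},\qquad n=O(N),$$
where each $C_i$ is an intersection of at most $d$ essential halfspaces or complements of essential halfspaces.

**Proof:** We prove the following by induction on $e\le d$. If a region of $\mathbb R^e$ is bounded by at most $N$ pieces with at most $d$ facets each, its indicator is a signed sum of $O(N+1)$ intersections of at most $e$ halfspaces, all bounded by hyperplanes of the pieces. This is trivial for $e=0$.

For $e\ge1$, order the hyperplanes of the pieces into $\mathcal A$ and choose $\lambda$ as above. Take $\Pi=\{\lambda=\mu\}$ below all vertices of $\mathcal A$ and containing no face of a piece. The boundary of $V\cap\Pi$ in $\Pi$ consists of the traces of the pieces. By induction, $1_V$ agrees on $\Pi$ with a signed sum $f_0$ of $O(N+1)$ intersections of at most $e-1$ halfspaces bounded by hyperplanes of $\mathcal A$.

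Every cell meeting $\{\lambda<\mu\}$ meets $\Pi$. Otherwise $\lambda$ would attain a maximum at most $\mu$ on its closure, and by the choice of $\lambda$ it would do so at a vertex. Hence $1_V-f_0$ vanishes on $\{\lambda<\mu\}$. Moreover $J_\Phi(f_0)=0$ for every flag, by Lemma 2(a). Applying Lemmas 3 and 4 to the difference of the two sides, we get
$$1_V=f_0+\sum_{\Phi\text{ leading}}\frac{J_\Phi(1_V)}{J_\Phi(1_{C_\Phi})}\,1_{C_\Phi}.$$

The coefficients are integers, and it remains to bound them. The jump of $1_V$ across $X_{e-1}$ is a sum of terms $\pm1_\sigma$, one for each piece $\sigma\subset X_{e-1}$. Thus
$$|J_\Phi(1_V)|\le\sum_{\sigma\subset X_{e-1}}|J_{\Phi'}(1_\sigma)| .$$
By Lemma 2, each term is at most 1, and it vanishes unless $\Phi'$ is determined by an ordered choice of $e-1$ facets of $\sigma$. A piece therefore contributes to at most $d!$ flags, and $\sum_\Phi|J_\Phi(1_V)|\le d!\,N$. △

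**Corollary 6** Such a region is computed almost everywhere by a depth-3 MLP with $O(N)$ units and connections whose first layer contains only essential halfspaces.

**Proof:** Give each $C_i$ a unit in the second layer, and compare the signed sum with $1/2$. △

## 4 Main result

**Theorem 7** Let $d\ge2$ be fixed. Every region of $\mathbb R^d$ with a boundary description of size $N$ equals, almost everywhere, an essential expression of size $O(N^{2-1/d}\log^{5d}N)$.

The parity of $n$ unrelated sets needs an expression of quadratic size. The proof rests on two facts. Parity is cheap when few of the sets overlap at any point (Lemma 9). And halfspaces can be paired so that few pairs disagree at any point (Lemma 8).

We use two results from range searching. Both concern $n$ points of $\mathbb R^e$ and hyperplanes avoiding these points, and both are trivial for $e=1$.

- (Chazelle and Welzl [5].) The points can be ordered so that every hyperplane separates $O(n^{1-1/e})$ consecutive pairs.
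- (Matoušek [12].) For every integer $s$ with $2\le s<n$, the points can be partitioned into classes of size between $s$ and $2s$ so that, for every hyperplane, $O((n/s)^{1-1/e})$ classes have points on both sides.

Say that a point *splits* a family of halfspaces if it lies in some of them but not in all.

**Lemma 8** Consider a list of $n$ halfspaces of $\mathbb R^e$, repetitions allowed, and the points off their boundaries.

(a) One can form $\lfloor n/2\rfloor$ disjoint pairs so that every point splits $O(n^{1-1/e})$ pairs.

(b) For $2\le r<n$, the list can be partitioned into at most $2r$ classes of size at most $4n/r$ so that every point splits $O(r^{1-1/e})$ classes.

**Proof:** Place the origin off the boundaries and write them as $\{x\mid p_i^\top x=1\}$. It suffices to consider one point $x\ne0$ in each cell. We may then move the $p_i$ slightly to make them distinct, without changing the sign of any $p_i^\top x-1$.

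The halfspaces are of two types, according to whether they contain the origin. Two halfspaces of the same type are split by $x$ exactly when the hyperplane $\{p\mid p^\top x=1\}$ separates their points.

For (a), order each type by the first result, concatenate the two orders and pair consecutive elements. For (b), apply the second result with $s=\lceil n/r\rceil$ and divide each class by type. △

The next proof uses hashing, a standard device in formulas for small thresholds.

**Lemma 9** Let $Z_1,\dots,Z_r$ be unions of cells of an arrangement with at most $M$ cells, where $M\ge\max(r,2)$. Suppose that no cell lies in more than $k\ge1$ of them. Then $Z_1\oplus\dots\oplus Z_r$ can be written with $O(k\log^3M)$ occurrences of each $Z_i$.

**Proof:** We may assume $k\le r$. Call $i$ *active* at a cell if $Z_i$ contains that cell.

Colour the indices independently and uniformly with $k$ colours. For a given cell and a given colour, the probability that at least $L$ active indices receive this colour is at most $\binom kLk^{-L}\le1/L!$. There are at most $M^2$ such pairs. So for some $L=O(\log M)$ there is a colouring in which every colour has at most $L$ active indices at every cell.

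Fix a colour class $B$. A random map $\varphi:B\to\{1,\dots,L^2\}$ is injective on the active indices of a given cell with probability at least $1/2$. Hence there is a family of $\lceil\log_2M\rceil+1$ maps such that, at each cell, one of them is injective on the active indices.

For a map $\varphi$ of this family, let $U_q$ be the union of the $Z_i$ with $\varphi(i)=q$. Let $U_q^{l,0}$ and $U_q^{l,1}$ be the same union restricted to the indices whose $l$-th binary digit is 0 and 1 respectively. Put
$$Y_\varphi=\Big(\bigoplus_qU_q\Big)\Big\backslash\bigcup_{q,l}\big(U_q^{l,0}\cap U_q^{l,1}\big).$$
The removed set consists exactly of the cells at which two active indices have the same image. On those cells $Y_\varphi$ is empty, and on all others it equals $\bigoplus_{i\in B}Z_i$. Therefore $\bigcup_\varphi Y_\varphi=\bigoplus_{i\in B}Z_i$.

By Proposition 1(b), each $Z_i$ occurs $O(\log M\,(L^2+\log M))=O(\log^3M)$ times in this union. Combining the $k$ colours costs a further factor $2k$. △

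**Lemma 10** Let $1\le e\le d$ and $0\le j\le d$, and let $C_i=H_{i,1}\cap\dots\cap H_{i,j}$ for $i=1,\dots,n$. Suppose that, for each $l$, the normals of the halfspaces $H_{1,l},\dots,H_{n,l}$ span a space of dimension at most $e$. Then $C_1\oplus\dots\oplus C_n$ has an expression in these halfspaces of size $O(n^{2-1/e}\log^{5j}(2n))$.

**Proof:** We use induction on $j$. For $j=0$ the set is a constant, and $n=1$ is trivial. Let $j\ge1$, $n\ge2$ and $\alpha=2-1/e$. For a set $I$ of indices put
$$G_I=\bigoplus_{i\in I}\big(H_{i,1}\cap\dots\cap H_{i,j-1}\big).$$
By induction, $G_I$ has an expression of size $O(|I|^\alpha\log^{5j-5}n)$.

We merge groups of indices in $\ell=\lceil\log_2n\rceil$ rounds. After $t$ rounds there are $r_t=\lceil n/2^t\rceil$ groups of size at most $2^t$. Each group $I$ has a *leader* $H_I$, chosen among the $H_{i,j}$ with $i\in I$. We start with singletons. In each round we pair the leaders by Lemma 8(a), applied after projection onto the span of the normals. Two paired groups $I,I'$ are merged and keep the leader $H_I$. An unpaired group is left unchanged.

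Let $F_t=\bigoplus_I(H_I\cap G_I)$, taken over the groups present after $t$ rounds. Then $F_0$ is the set to be expressed, and $F_\ell$ has a single term. Since $G_{I\cup I'}=G_I\oplus G_{I'}$,
$$F_t\oplus F_{t+1}=\bigoplus_{\text{pairs }(I,I')}\big((H_I\oplus H_{I'})\cap G_{I'}\big).\tag{1}$$

A point lies in a term of (1) only if it splits the two leaders. So it lies in $O(r_t^{1-1/e})$ terms. All terms are unions of cells of an arrangement with $O(n^d)$ cells. By Lemma 9, the set (1) has an expression of size
$$O\big(r_t^{1-1/e}\log^3n\big)\cdot r_t\cdot O\big(2^{t\alpha}\log^{5j-5}n\big)=O\big(n^\alpha\log^{5j-2}n\big),$$
because $r_t2^t\le2n$ for $t<\ell$. The same bound holds for $F_\ell$.

Finally, $F_0$ is the symmetric difference of $F_\ell$ and the $\ell$ sets (1). By Proposition 1(b), this multiplies the bound by $O(\log^2n)$. △

**Proof of Theorem 7:** Reducing Proposition 5 modulo 2 gives $V=C_1\oplus\dots\oplus C_n$ with $n=O(N)$. Terms equal to $\mathbb R^d$ amount to at most one complementation. In the other terms, repeat halfspaces until there are exactly $d$. Apply Lemma 10 with $e=j=d$. △

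**Corollary 11** A polyhedron of $\mathbb R^3$ bounded by $N$ triangles, of any genus, has an essential expression of size $O(N^{5/3}\log^{15}N)$. A region of $\mathbb R^d$ with a boundary description of size $N$ whose hyperplanes have a bounded number of directions, for instance an orthogonal polyhedron, has one of size $O(N\log^{5d}N)$.

**Proof:** The first claim is the case $d=3$. For the second, sort the $C_i$ by the $d$-tuple of directions of their hyperplanes. This gives a bounded number of families, and Lemma 10 applies to each with $e=1$. △

The proof of Theorem 7 makes no use of the fact that pieces do not cross. With non-essential halfspaces this fact saves one dimension, because pieces lying above one another form an iterated difference.

**Theorem 12** Let $d\ge2$ and $\varepsilon>0$ be fixed. Every region of $\mathbb R^d$ with a boundary description of size $N$ equals, almost everywhere, an expression in arbitrary halfspaces of size $O(N^{2-1/(d-1)+\varepsilon})$.

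**Proof:** Put $e=d-1$ and choose a vertical direction parallel to no piece. If a piece is a whole hyperplane, cut it in two. Let $E_i$ be the halfspace below the hyperplane of the $i$-th piece. Write the vertical prism through this piece as $H_{i,1}\cap\dots\cap H_{i,d}$, with vertical halfspaces.

All upward rays end in the same cell of the essential hyperplanes. Along a generic ray, membership in $V$ changes at each piece crossed. Hence $V$ or its complement is $F_{I,d}$, where $I$ is the set of all pieces and
$$F_{I,j}=\bigoplus_{i\in I}(E_i\cap H_{i,1}\cap\dots\cap H_{i,j}),\qquad D_{I,j}=\bigcap_{i\in I}\bigcap_{l>j}H_{i,l}.$$
Let $T_j(I)$ be the least size of an expression in the $E_i$ and $H_{i,l}$ that agrees with $F_{I,j}$ on $D_{I,j}$. Note that $D_{I,d}=\mathbb R^d$.

Inside the interior of the convex prism $D_{I,0}$, the pieces of $I$ are disjoint graphs of affine functions. So the $E_i$ are nested there, and Proposition 1(c) gives $T_0(I)\le|I|$.

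Let $j\ge1$ and $n=|I|$, and let $r\ge8$ be an integer chosen below. If $n\le r$, Proposition 1(b) gives $T_j(I)=O(rn)$. Otherwise apply Lemma 8(b) in $\mathbb R^e$ to the $H_{i,j}$ with $i\in I$. This gives classes $I_t$ of sizes $n_t$. Let $P_t$ be the intersection and $U_t$ the union of the halfspaces of class $t$. Then
$$F_{I,j}=\bigoplus_t\big(P_t\cap F_{I_t,j-1}\big)\ \oplus\ \bigoplus_t\big((U_t\backslash P_t)\cap F_{I_t,j}\big).$$
We have $D_{I,j}\cap P_t\subset D_{I_t,j-1}$ and $D_{I,j}\subset D_{I_t,j}$. So the identity stays true on $D_{I,j}$ when the expressions for the classes are substituted.

A point lies in $U_t\backslash P_t$ only if it splits class $t$. Using Proposition 1(b) for the first sum and Lemma 9 for the second, we get, for some constant $c$,
$$T_j(I)\le cr\sum_t\big(n_t+T_{j-1}(I_t)\big)+cr^{1-1/e}\log^3N\sum_t\big(n_t+T_j(I_t)\big).\tag{2}$$

Put $\gamma=2-1/e+\varepsilon/2$. Then $\sum_tn_t^\gamma\le(4/r)^{\gamma-1}n^\gamma$. Choose $r$, polylogarithmic in $N$, such that $c\,4^{\gamma-1}r^{-\varepsilon/2}\log^3N\le1/4$.

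We claim that $T_j(I)\le(Kr)^jn^\gamma$ for a large constant $K\ge4c$. This holds for $j=0$ and for $n\le r$. By induction on $j$ and $n$, the two parts of (2) are at most $2cr(Kr)^{j-1}n^\gamma$ and $\frac12(Kr)^jn^\gamma$, which proves the claim. Since $(Kr)^d=O(N^{\varepsilon/2})$, the theorem follows. △

## 5 The need for differences

By Proposition 1(a), differences can always be avoided, and for simple polygons this costs nothing [8]. In high dimension it destroys Theorem 7.

**Theorem 13** Let $d\ge5$ be fixed and put $g=\lfloor\log_2((d+1)/3)\rfloor$. For every large $N$ there is a bounded region of $\mathbb R^d$, with a boundary description of size at most $N$, all of whose monotone essential expressions have size $\Omega(N^{g/14})$.

We have not optimized the constant 14, and the statement is of interest only for large $d$.

Put $k=3\cdot2^{g-1}-2$, so that $2k+3\le d$. For $x,y\in[n]^k=\{1,\dots,n\}^k$ define bits $z_0,\dots,z_{k+1}$ as follows: $z_0=1$, $z_{k+1}=0$, and for $1\le i\le k$, $z_i=1$ exactly when $x_i\ge y_i$. Call $i$ a *descent* of $(x,y)$ if $(z_i,z_{i+1})=(1,0)$.

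The next lemma is not new in substance. It combines Razborov's rank method [16], the lifting argument of [6] and the degree bound of Buss and Pitassi [3] for the induction principle. We include a short direct proof. Our contribution is its realization by a region with a small boundary.

**Lemma 14** If $[n]^k\times[n]^k$ is partitioned into rectangles $X'\times Y'$, each having a descent common to all its pairs, then there are $\Omega(n^g)$ rectangles.

**Proof:** We first construct a multilinear polynomial $\pi(z_1,\dots,z_k)$ with two properties. The monomial $z_1\cdots z_k$ has coefficient 1. Each substitution $(z_i,z_{i+1})=(1,0)$, for $0\le i\le k$, leaves degree at most $k-g$.

For $g=1$ take $\pi=z_1$. To pass from $g$ to $g+1$, write the $2k+2$ variables as $(u,s,s',v)$, where $u$ and $v$ have length $k$, and take
$$\pi(u)(s-1)(s'-1)\prod_j(v_j-1)\;+\;\Big(\prod_ju_j\Big)ss'\pi(v)\;-\;\pi(u)(s-1)s'\pi(v).$$
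The top coefficient is $1+1-1=1$. The substitution $(s,s')=(1,0)$ kills all three terms. A substitution further left kills the second term and leaves
$$\pi(u)(s-1)\Big[(s'-1)\prod_j(v_j-1)-s'\pi(v)\Big].$$
The top monomial of the bracket cancels. So the degree is at most $(k-g)+1+k=(2k+2)-(g+1)$. A substitution further right kills the first term and leaves $\big[s\prod_ju_j-\pi(u)(s-1)\big]s'\pi(v)$, with the same bound.

Let $R$ be the matrix with entries $R_{x,y}=\pi(z(x,y))$. Each monomial gives a tensor product of copies of the invertible $n\times n$ matrix $G=(1_{\{p\ge q\}})_{p,q}$ and of the all-ones matrix. On each rectangle of the partition, $R$ therefore has rank at most $2^kn^{k-g}$.

Let $\Delta$ be an $(n-1)\times n$ matrix of rank $n-1$ with zero row sums. Then $\Delta^{\otimes k}R=(\Delta G)^{\otimes k}$, so $R$ has rank at least $(n-1)^k$. The lemma follows because rank is subadditive. △

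**Proof of Theorem 13:** Put $m=20kn+2$ and $Q=[1,2^m]^{k+1}$, with coordinates indexed by $0,\dots,k$. Let $D\subset\mathbb R^{2k+3}$ be the convex hull of $\{0\}\times Q\times\{0\}$ and $\{1\}\times\{0\}\times Q$. It has $4(k+1)$ facets, and its interior points are uniquely of the form
$$\frac1{1+t}(t,\,a,\,tb),\qquad t>0,\quad a,b\in\operatorname{int}Q.$$
For affine functions $\alpha$ and $\beta$, the condition $\alpha(a)+t\beta(b)\ge0$ defines a halfspace. If $d>2k+3$, we multiply $D$ by a cube whose coordinates play no further role.

Write $c_i=a_ib_i$. The *neighbours* of $i$ are the $j\in\{0,\dots,k\}$ with $|i-j|=1$. We build a region that one can leave, as $t$ grows, only through a hyperplane attached to an approximate local maximum of $c_0,\dots,c_k$.

*The region.* Put $\Lambda=2^{m+3}$, $\tau_i=\Lambda^{2i}$ and $\eta=2^{-m-5}/\tau_{k+1}$. For neighbours $i,j$ and integers $p$ with $|p|\le m+4$, define the halfspaces
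$$A(i,j,p):\ a_i-2^pa_j+\eta t\ge0,\qquad B(i,j,p):\ -\eta+t(b_i-2^pb_j)\ge0 .$$
In the range $1\le t\le\tau_{k+1}$, to which we restrict ourselves until $V$ is defined,
$$\frac{a_i}{a_j}\ge2^p\Rightarrow A(i,j,p)\Rightarrow\frac{a_i}{a_j}\ge2^{p-1},\qquad
\frac{b_i}{b_j}\ge2^{p+1}\Rightarrow B(i,j,p)\Rightarrow\frac{b_i}{b_j}\ge2^p.\tag{3}$$

Let $S_0=D$, $S_{k+1}=\emptyset$ and
$$S_i=\bigcup_{|p|\le m}\big(A(i,i-1,p)\cap B(i,i-1,-p)\big)\qquad(1\le i\le k).$$
By (3), the points of $S_i$ satisfy $c_i\ge c_{i-1}/2$. Conversely, a point with $c_i\ge4c_{i-1}$ lies in $S_i$, as $p=\lfloor\log_2(a_i/a_{i-1})\rfloor$ shows. So on $S_i\backslash S_{i+1}$ we have $c_i\ge c_j/4$ for every neighbour $j$.

For $0\le i\le k$ and a tuple $\mathbf p=(p_j)$ of integers with $|p_j|\le m$, indexed by the neighbours of $i$, put
$$K(i,\mathbf p)=\bigcap_j\big(A(i,j,p_j)\cap B(i,j,-p_j-4)\big).$$
Taking $p_j=\lfloor\log_2(a_i/a_j)\rfloor$ shows that these sets cover $S_i\backslash S_{i+1}$. By (3), both
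$$\alpha_{i,\mathbf p}(a)=a_i-\sum_j2^{p_j-3}a_j\qquad\text{and}\qquad\beta_{i,\mathbf p}(b)=b_i-\sum_j2^{-p_j-6}b_j$$
lie in $[1/2,2^m]$ on $K(i,\mathbf p)$. Consequently the halfspace
$$E(i,\mathbf p):\ \alpha_{i,\mathbf p}(a)-\frac t{\Lambda\tau_i}\,\beta_{i,\mathbf p}(b)\ge0$$
contains the points of $K(i,\mathbf p)$ with $t\le2\tau_i$, and none of those with $t\ge\tau_{i+1}/2$.

Define $V\subset D$, up to a null set, as follows. It contains all points with $t<\tau_0=1$ and no point with $t>\tau_{k+1}$. In the slab $\tau_i<t<\tau_{i+1}$ it coincides with
$$S_{i+1}\cup\bigcup_{\mathbf p}\big(K(i,\mathbf p)\cap E(i,\mathbf p)\big).\tag{4}$$

*Its essential halfspaces.* The expression (4) is monotone. So every essential halfspace arising in the interior of a slab is one of the $A$, $B$ or $E$. Just below $t=\tau_i$ the region equals $S_i$, and just above it contains $S_i$. So the hyperplane $t=\tau_i$ can only contribute the halfspace $t\ge\tau_i$. All other essential halfspaces come from facets of $D$.

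*Its boundary.* The $i$-th slab, the set $S_i$ and the expression (4) involve $O(m^2)$ hyperplanes. These depend on at most seven coordinates: the first one, and those corresponding to $a_j,b_j$ with $|i-j|\le1$.

Inside a large simplex, their arrangement in $\mathbb R^7$ has a triangulation with $O(m^{14})$ simplices, for instance the bottom-vertex triangulation. The preimages cut the slab of $D$ into a complex of $O(m^{14})$ polytopes, each with a bounded number of facets. The part of $\partial V$ with $\tau_i\le t<\tau_{i+1}$ consists of facets of these polytopes, each having $V$ on a fixed side. The part with $t<1$ has bounded complexity. Triangulating gives a boundary description of size $O(m^{14})=O(n^{14})$.

*Test points.* For $x,y\in[n]^k$ define $a(x),b(y)\in\operatorname{int}Q$ by
$$a_0=2,\quad a_i=2^{20x_i}a_{i-1},\qquad b_k=2,\quad b_{i-1}=2^{20y_i-10}b_i .$$
For this pair of vectors,
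$$c_i/c_{i-1}=2^{20(x_i-y_i)+10}.\tag{5}$$

Take $u_x\in\operatorname{int}V$ with $a=a(x)$ and $t$ very small. Take $v_y\in(\operatorname{int}D)\backslash V$ with $b=b(y)$ and $t$ very large. We can ensure the following for each of the finitely many halfspaces $\alpha(a)+t\beta(b)\ge0$ above:

- $u_x$ is strictly outside whenever $\alpha(a(x))<0$;
- $v_y$ is strictly inside whenever $\beta(b(y))>0$.

A small perturbation keeps these properties and moves the points off all essential hyperplanes. Every essential expression for $V$ then contains all the $u_x$ and none of the $v_y$.

Suppose that an essential halfspace contains $u_x$ and misses $v_y$. The halfspaces $A$, the halfspaces $t\ge\tau_i$ and those of $D$ contain $v_y$, while the halfspaces $B$ miss $u_x$. So it is some $E(i,\mathbf p)$, and $\alpha_{i,\mathbf p}(a(x))\ge0$ and $\beta_{i,\mathbf p}(b(y))\ge0$. For each neighbour $j$ this gives $a_i\ge2^{p_j-3}a_j$ and $b_i\ge2^{-p_j-6}b_j$, hence $c_i\ge2^{-9}c_j$. By (5), $i$ is a descent of $(x,y)$.

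*Conclusion.* Take a monotone essential expression for $V$ of size $L$. Following [10], pass the rectangle $[n]^k\times[n]^k$ down from the root. At a union, divide the $x$ according to an operand containing $u_x$. At an intersection, divide the $y$ according to an operand missing $v_y$.

The leaves receive a partition into at most $L$ nonempty rectangles. The halfspace at a leaf contains all the $u_x$ of its rectangle and misses all the $v_y$, so each rectangle has a common descent. Lemma 14 gives $L=\Omega(n^g)$. It remains to take $n=\lfloor\kappa N^{1/14}\rfloor$ for a small constant $\kappa>0$. △
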